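# What Degrees Reveal About a Corrupted Erdős–Rényi Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary rewires the edges at $\varepsilon n$ vertices of $G(n,p)$, and we must estimate $p$ from the resulting degree sequence. We determine the minimax error of this problem. For fixed $\varepsilon$ it converges to

$$\rho(\varepsilon)=\begin{cases}\dfrac{3\varepsilon^2}{2(1-\varepsilon)(1-3\varepsilon)}, & \varepsilon\le 1/6,\\[3mm] \dfrac{\varepsilon}{2(1-\varepsilon)}, & 1/6\le\varepsilon<1/2,\end{cases}$$

whether or not the adversary sees the graph, and an $O(n)$-time estimator attains this value. Against an adversary who sees the graph, the error has order $1/n+\varepsilon\sqrt{\log n/n}+\varepsilon^2$ for all $n$ and $\varepsilon$.

We then allow degrees to be recounted in subgraphs. Unlimited color refinement gains only a factor that tends to $3$ as $\varepsilon\to0$, and the variance-based filter of Lee, Chemmala, and Chakravarthy is inconsistent. In contrast, polylogarithmically many randomized recounts give error $O(1/n+\varepsilon\sqrt{\log(1/\varepsilon)/n})$. This yields a nearly linear-time robust estimator for every fixed $\varepsilon<1/2$.

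## 1. Introduction

In the Erdős–Rényi model $G(n,p)$, the degrees carry all the information about $p$, because their sum is a sufficient statistic. They are also cheap to store and collect. When some vertices are corrupted, it is therefore natural to look for a robust estimator that still uses only the degrees.

Lee, Chemmala, and Chakravarthy [9] propose one for an adversary who resamples edges with a single probability $q$. Their Mean-Adjusted Median is roughly twice the median degree minus the mean degree, so that the two biases cancel. This paper asks how much of the bias can be cancelled, by any function of the degrees, when the rewiring is arbitrary.

### 1.1. Problem Setup

Let $G\sim G(n,p)$, and let $k=\varepsilon n$ be a known integer with $1\le k<n/2$. An adversary who knows $p$ picks a set $B$ of $k$ vertices and may change any pair that meets $B$. The result is $\mathcal A(G)$. We use the two adversaries of [1].

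*$\varepsilon$-omniscient adversary:* both $B$ and the new edges may depend on $G$.

*$\varepsilon$-oblivious adversary:* $B$ and the new edges are drawn independently of $G$, from any joint distribution.

**Definition 1.1.** *A degree estimator is a possibly randomized function of the labeled degree vector of $\mathcal A(G)$. Let*

$$R_{\rm omn}(n,\varepsilon)=\inf_{\hat p}\ \sup_{p\in[0,1],\,\mathcal A}\ \mathbb E|\hat p-p|,$$

*where $\hat p$ ranges over degree estimators and $\mathcal A$ over omniscient adversaries. Define $R_{\rm obl}\le R_{\rm omn}$ in the same way with oblivious adversaries.*

A *recount* is a request for the degree vector of an induced subgraph of $\mathcal A(G)$.

### 1.2. Related Work

Acharya, Jain, Kamath, Suresh, and Zhang [1] introduced the problem. They showed that the mean and median degree have error $\Omega(\varepsilon)$. Their Prune-then-Mean algorithm, which needs a recount, has error $O(\varepsilon^2+\log n/n)$ for $\varepsilon<1/4$, and its $\varepsilon^2$ term is tight. These lower bounds concern particular estimators and leave open whether a better use of the degrees is consistent.

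With the whole graph, their spectral algorithm has error $O(\sqrt{\log n}/n+\varepsilon\sqrt{\log(1/\varepsilon)/n})$ with high probability, and less for small $p$. It requires $\varepsilon<1/60$ and takes time $\tilde O(\varepsilon n^3+n^2)$. Chen, Ding, Hua, and Tiegel [4] reach every $\varepsilon<1/2$, and bounded average degree, using sum-of-squares programs.

Lee et al. [9] analyze the Mean-Adjusted Median under their $(q,\varepsilon)$-oblivious adversary. They also propose a bias-corrected version and a variance-based filter, and suggest extending the guarantees to omniscient adversaries. Our results rule out consistency for all three, even against $\varepsilon$-oblivious adversaries. Degree-only algorithms have also been separated from general ones in local node privacy [11], where the obstacle is privacy noise.

Several of our tools are borrowed. The clipped score is Huber's [8], and identity (1) below underlies the splittance formula of Hammer and Simeone [7]. Section 6 combines the random deletions of [1] with the sketched matrix-power scores developed for fast robust mean estimation [5, 6]. Its cancellation step follows the majority vote algorithm of [3].

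### 1.3. Contributions

1. We give an $O(n)$-time degree estimator with limiting error $\rho(\varepsilon)$, and prove that no degree estimator does better (Theorems 3.1 and 4.1). This is our main result.
2. We determine the order of $R_{\rm omn}$ for all $n$ and $\varepsilon$, including a necessary logarithm (Theorem 4.2).
3. We show that color refinement and variance-based filtering both leave an error of at least $\varepsilon^2/(2(1-\varepsilon)^2)$ (Theorems 5.1 and 5.2).
4. We obtain the accuracy of the spectral method in nearly linear time, for every fixed $\varepsilon<1/2$ (Theorem 6.1).

## 2. Notation

$V$, $B$, $F$: all vertices, the corrupted vertices, and $V\setminus B$. We put $m=|F|=n-k$.

$A$, $d_v$, $e(S)$: the adjacency matrix of $\mathcal A(G)$, its degrees, and its number of edges inside $S$.

$\deg H$: the degree vector of a graph $H$, padded with zeros to be indexed by $V$.

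$J$, $\mathbf 1_S$, $M_S$, $\|M\|$: the all-ones matrix, an indicator vector, a principal submatrix, and the spectral norm.

$W$: the adjacency matrix of the uncorrupted graph $G$, minus $pJ$.

$\sigma=\sqrt{p+(\log n)/n}$ and $\lambda(p)=C_0\sigma\sqrt n$, with the constant $C_0$ from Lemma A.1.

$C$: an absolute constant that may change between uses.

"Fixed $\varepsilon$" means that $k/n$ converges to a point of $(0,1/2)$. "With high probability" means with probability $1-o(1)$. All estimates are clipped to $[0,1]$.

## 3. Mean-Adjusted Huber Estimator

An uncorrupted vertex has about $mp$ neighbors in $F$ and between $0$ and $k$ neighbors in $B$. Up to noise, its degree lies in a window of width $k$ centered at $c^*=mp+k/2$. The adversary can move the median anywhere in this window. However, each edge used for this also adds to a corrupted degree, so

$$\sum_{v\in F}d_v-\sum_{v\in B}d_v=2e(F)-2e(B).\tag{1}$$

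We would therefore like to count the corrupted degrees with a negative sign.

Let $[x]$ denote $x$ clipped to $[-k/2,k/2]$, and put $\psi(x)=2[x]-x$. This is twice Huber's score minus the score of the mean. Let $T$ consist of the $k$ vertices of highest degree and the $k$ of lowest degree, and define

$$\Psi(c)=\sum_{v\notin T}(d_v-c)+\sum_{v\in T}\psi(d_v-c)-k\Big(c-\frac n2\Big).$$

**Algorithm 1** Mean-Adjusted Huber Estimator

> **Require:** degrees $(d_v)$, budget $k$
> **if** $k\le n/6$ **then** $\hat c\leftarrow$ the zero of $\Psi$
> **else** $\hat c\leftarrow$ a median degree
> **return** $(\hat c-k/2)/(n-k)$

**Theorem 3.1.** *Algorithm 1 runs in $O(n)$ time. For every $p$ and every $\varepsilon$-omniscient adversary,*

$$\mathbb E|\hat p-p|\le\rho(\varepsilon)+\begin{cases}C\big(1/n+\varepsilon\sqrt{\log(e/\varepsilon)/n}\big),&\varepsilon\le1/6,\\ C/\sqrt{n-2k},&\varepsilon>1/6.\end{cases}$$

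*Proof.* Put $x_v=d_v-c^*$ and $\xi=W\mathbf 1_F$. A vertex $v\in F$ has exactly $mp+\xi_v$ neighbors in $F$, so

$$|x_v|\le k/2+|\xi_v|\qquad(v\in F).\tag{2}$$

Suppose $\varepsilon\le1/6$. The function $\Psi$ is continuous and piecewise linear, with slopes at most $-(n-2k)+2k-k=-(n-3k)$. Its unique zero is found in $O(n)$ time by a counting sort and a scan of the breakpoints $d_v\pm k/2$.

Write $2e(F)=m^2p+\zeta$, where $\zeta=\mathbf 1_F^\top W\mathbf 1_F$. By (1),

$$\sum_Fx_v-\sum_Bx_v=k\Big(c^*-\frac n2\Big)+\Big(\frac{k^2}2-2e(B)\Big)+\zeta.$$

Comparing this with the definition of $\Psi$ gives

$$\Psi(c^*)=\Big(\frac{k^2}2-2e(B)\Big)+\zeta+2\sum_{B\setminus T}x_v+2\sum_{B\cap T}[x_v]+2\sum_{F\cap T}([x_v]-x_v).$$

The first term has absolute value at most $k^2/2$. By (2), the last sum has absolute value at most $\Xi:=\sum_{F\cap T}|\xi_v|$.

The top $k$ vertices include at least $|B\setminus T|$ uncorrupted ones. So the vertices of $B\setminus T$ can be matched to distinct vertices of $F\cap T$ of at least their degree. Likewise, they can be matched to distinct vertices of $F\cap T$ of at most their degree. By (2),

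$$\Big|\sum_{B\setminus T}x_v\Big|\le|B\setminus T|\,\frac k2+\Xi.$$

Altogether $|\Psi(c^*)|\le\frac32k^2+|\zeta|+4\Xi$. The slope bound now gives

$$|\hat p-p|=\frac{|\hat c-c^*|}{m}\le\frac{3k^2}{2m(n-3k)}+\frac{|\zeta|+4\Xi}{m(n-3k)}.$$

The first term is $\rho(\varepsilon)$. Lemma A.1 with $j=2k$ bounds the expectation of the second.

Suppose $\varepsilon>1/6$. The median takes $O(n)$ time. At least $(n-2k)/2$ uncorrupted degrees lie weakly on each side of it. By (2), that many vertices satisfy $|\xi_v|\ge|\hat c-c^*|-k/2$. Since $\|\xi\|_2\le\|W\|\sqrt m$,

$$|\hat c-c^*|\le k/2+\|W\|\sqrt{2m/(n-2k)}.$$

Divide by $m$ and use $\mathbb E\|W\|\le C\sqrt n$. □

## 4. Optimality Among Degree Estimators

The term $\frac32k^2$ has two sources. Not knowing $e(B)$ costs $k^2/2$, and not knowing where the corrupted degrees lie in the window costs $k^2$. For $\varepsilon\le 1/6$, an adversary can force both losses at once, using a block model that has the same expected degrees as its relabeled complement.

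Equal expectations are not enough, because the fluctuations of $n$ degrees could still reveal $p$. Our adversary hides them by adding noise to the degree vector and then building a graph with the noisy degrees.

**Theorem 4.1.** *If $\varepsilon\sqrt n\to\infty$, then $R_{\rm obl}(n,\varepsilon)\ge(1-o(1))\rho(\varepsilon)$. Consequently, if $\varepsilon\sqrt{n/\log n}\to\infty$ and $n-2k\to\infty$, then both $R_{\rm obl}$ and $R_{\rm omn}$ equal $(1+o(1))\rho(\varepsilon)$.*

*Proof.* The second claim follows from the first and Theorem 3.1. For the first, put $\eta=(n/k^2)^{1/20}$ and $\tau=k^{4/5}$. Then $\eta\to0$, $\eta\ge k^{-1/20}$, and $n=o(\eta k^2)$. Define

$$\alpha=\Big(\frac12-\eta\Big)\min\Big\{1,\frac{3k-1}{|n-3k|}\Big\},\qquad\beta=\frac{n-3k}{3k-1}\,\alpha,\qquad p_0=\frac12-\frac{k\alpha}{m-1},$$

where the minimum is $1$ if $n=3k$. We have $\alpha,|\beta|\le\frac12-\eta$, $\alpha\le3\varepsilon$, and $p_0\ge0$. Moreover, $\frac12-p_0=(1+o(1))\rho(\varepsilon)$.

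*Two models.* Split $V$ into sets $X,Y,Z$ of sizes $k,k,n-2k$, and define edge probabilities $P$ by the following table.

| | $X$ | $Y$ | $Z$ |
|---|---|---|---|
| $X$ | $\frac12-\beta$ | $\frac12-\beta$ | $\frac12+\alpha$ |
| $Y$ | $\frac12-\beta$ | $p_0$ | $p_0$ |
| $Z$ | $\frac12+\alpha$ | $p_0$ | $p_0$ |

The expected degrees exceed $(n-1)/2$ by $k(\alpha+\beta)$ on $X$, by $-k(\alpha+\beta)$ on $Y$, and by $0$ on $Z$. Let $P'$ be $1-P$ with the roles of $X$ and $Y$ exchanged. It has the same expected degrees as $P$, and it equals $p_1=1-p_0$ on pairs avoiding $Y$.

Put $a_v=\sum_{u\ne v}|P_{uv}-P'_{uv}|$. Then $a_v\le5k$ on $X\cup Y$, and $a_v\le4k\alpha\le12\varepsilon k$ on $Z$. Thus $\|a\|_1=O(k^2)$ and $\|a\|_2=O(k^{3/2})$.

Let $D,D'$ be the degree vectors of graphs with independent edges drawn from $P,P'$. Let $g$ be an independent standard Gaussian vector. Lemma B.1 gives

$$d_{\rm TV}(D+\tau g,\ D'+\tau g)=O(k^{3/2}/\tau^2+k^2/\tau^3)=o(1).\tag{3}$$

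*Two adversaries.* For $x\in\mathbb R^n$, obtain $\operatorname{rnd}(x)$ by rounding every coordinate down and then, if the sum is odd, subtracting $1$ from the last coordinate. For every integer vector $z$ with even sum, $\operatorname{rnd}(x+z)=\operatorname{rnd}(x)+z$.

When $p=p_0$, the adversary takes $B=X$. It samples $g$, and samples a graph $H$ on the pairs meeting $B$ according to $P$. It then installs on these pairs a graph with degree vector $\operatorname{rnd}(\deg H+\tau g)$, or $H$ itself if there is no such graph. None of this depends on $G$.

The required graph exists with high probability. Indeed, put $\delta=\operatorname{rnd}(\deg H+\tau g)-\mathbb E\deg H$. Hoeffding's inequality and Gaussian tail bounds give, with high probability,

$$\max_F|\delta_v|\le(\sqrt k+\tau)\log n=o(\eta k),\qquad\max_B|\delta_v|\le(\sqrt n+\tau)\log n=o(\eta m).$$

By (1) applied to $H$, we also have, with high probability,

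$$\Big|\sum_B\delta_v-\sum_F\delta_v\Big|\le(k+\tau\sqrt n)\log n+2n=o(\eta k^2).$$

These are the conditions of Lemma B.2.

Since $\deg G[F]$ has even sum, the observed degree vector is then

$$\deg G[F]+\operatorname{rnd}(\deg H+\tau g)=\operatorname{rnd}\big(\deg(G[F]\cup H)+\tau g\big).$$

The right side is distributed as $\operatorname{rnd}(D+\tau g)$. When $p=p_1$, the adversary does the same with $Y$ and $P'$.

By (3), the two observed degree vectors are within $o(1)$ in total variation. The two risks of any degree estimator therefore sum to at least $(1-o(1))(p_1-p_0)=(2-o(1))\rho(\varepsilon)$. □

The construction explains the transition at $\varepsilon=1/6$. At that point $\alpha$ reaches its maximum, and the adversary has no edges left to add between $X$ and $Z$.

**Theorem 4.2.** *Uniformly over $1\le k<n/2$,*

$$R_{\rm omn}(n,\varepsilon)=\Theta\Big(\frac1n+\varepsilon\sqrt{\frac{\log n}n}+\varepsilon^2\Big).$$

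*Proof.* The upper bound follows from Theorem 3.1 for $\varepsilon\le1/6$ and is trivial otherwise.

By Pinsker's inequality, $G(n,\frac12)$ and $G(n,\frac12+\frac1{4n})$ are within $1/4$ in total variation. This gives the lower bound $\Omega(1/n)$, which suffices for $k\le\sqrt{n/\log n}$ and for bounded $n$. For $k\ge\sqrt{n\log n}$, the term $\varepsilon^2$ dominates and Theorem 4.1 applies. Between these ranges, the middle term dominates and Lemma B.3 applies. □

**Remark.** Degrees also fail in sparse graphs. Let $p=d/n$ with $d>0$ fixed, and let $k=\lceil2\sqrt{dn}\rceil$. An omniscient adversary can detach $B$ and place $e(F)$ edges inside it, with degrees differing by at most one. When $p=0$, an adversary can sample its own copy of $G[F]$ and give each vertex of $F$ its sampled degree, assigning neighbors in $B$ cyclically. With high probability both constructions are possible, and they give the same degree vector. So $O(\sqrt n)$ corruptions make average degrees $d$ and $0$ indistinguishable.

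## 5. Color Refinement and Variance-Based Filtering

We next examine two ways of looking beyond the degree sequence.

*Color refinement* groups the vertices by degree, counts each vertex's neighbors in every group, splits the groups accordingly, and repeats. Call two graphs *equivalent* if this process does not distinguish them. Let $R_{\rm cr}$ be the minimax error, against omniscient adversaries, of estimators that treat equivalent graphs alike.

**Theorem 5.1.** *For fixed $\varepsilon$, we have $R_{\rm cr}\ge\frac{\varepsilon^2}{2(1-\varepsilon)^2}-o(1)$. If $\varepsilon\le1/16$, then also*

$$R_{\rm cr}\le\frac{\varepsilon^2(1+16\sqrt\varepsilon)}{2(1-2\sqrt\varepsilon)^2}+o(1).$$

*Proof.* Fix $B$ and a small $\eta>0$. Put $u=\mathbf 1_B-\varepsilon\mathbf 1$ and $\kappa=(\frac12-\eta)/(1-\varepsilon)^2$, and consider the degree-balanced block models

$$P^\pm_{vw}=\tfrac12\pm\kappa u_vu_w.\tag{4}$$

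Their entries lie in $[\eta,1-\eta]$ and equal $p_\pm=\frac12\pm\kappa\varepsilon^2$ inside $F$. All expected degrees are $n/2+O(1)$.

Let $r$ be an even integer nearest $n/2$. For $G\sim G(n,p_\pm)$, all degrees of $G[F]$ are within $\sqrt{n\log n}$ of their means with high probability. Lemma B.2, with weights $P^\pm$ and target $r\mathbf 1-\deg G[F]$, then lets the adversary make the graph $r$-regular. All $r$-regular graphs on $V$ are equivalent, so $R_{\rm cr}\ge\kappa\varepsilon^2-o(1)$. Let $\eta\to0$.

For the upper bound, call a graph with adjacency matrix $A'$ *$t$-plausible* if $\|(A'-tJ)_S\|\le\lambda(1)$ for some set $S$ of size $m$. Consider all $t\in[0,1]$ for which some graph equivalent to the input is $t$-plausible. This set contains $p$ with high probability, and Lemma C.1 bounds its diameter. Output the midpoint of its extremes. (We do not claim that this estimator is efficient.) □

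The *variance-based filter* of [9] uses the discrepancy

$$\mathcal D(S)=\big|s^2(S)-|S|\,p_S(1-p_S)\big|,$$

where $s^2(S)$ is the sample variance of the degrees of the subgraph induced on $S$, and $p_S$ is its edge density. Starting from $S=V$, the filter makes $k$ deletions, each minimizing the resulting discrepancy, and we take the final $p_S$ as its estimate. The formulas in [9] display a maximum. We analyze the minimization that the accompanying text describes.

**Theorem 5.2.** *Fix $\varepsilon$ and let $p=\frac12+\frac{\varepsilon^2}{2(1-\varepsilon)^2}$. There is an $\varepsilon$-oblivious adversary under which the filter's estimate converges in probability to $\frac12$, however ties are broken.*

*Proof.* The adversary draws the pairs meeting $B$ independently from $P^+$ in (4), with $\eta=0$. Then $A=\frac12J+\kappa uu^\top+E$. With high probability $\|E\|\le C\sqrt n$, by the standard bound for symmetric matrices with independent, bounded, centered entries.

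Let $y(S)=\sum_{v\in S}u_v$. This quantity starts at $0$ and changes by at most $1$ per deletion. Fix $0<\theta\le\varepsilon/100$ and suppose that $|y|$ reaches $2\theta n$. Consider the stretch of the run from the last preceding entry into $\{|y|\ge\theta n\}$ until that moment.

By Lemma C.2(b), the discrepancy decreases at every step of this stretch. By Lemma C.2(a), it grows over the stretch by a factor of at least $4\cdot\frac{0.88}{1.12}-o(1)>1$. This is a contradiction.

Hence $|y|<2\theta n$ throughout. The estimate is $\frac12+\kappa y^2/m^2+O(n^{-1/2})$, and $\theta$ is arbitrary. □

## 6. Randomized Recounting

Recounts in randomly chosen subgraphs are much more informative. The entry $(A\mathbf 1_S)_v$ is the degree of $v$ in the subgraph on $S$ if $v\in S$. Otherwise it is $d_v$ minus the degree of $v$ in the subgraph on $V\setminus S$. So $O(b)$ recounts multiply $A$ by any vector of $b$-bit integers.

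Lemma D.1 uses such products to build a procedure $\operatorname{Filter}(S,c,L)$, which returns $U\subseteq S$ with $\|(A-cJ)_U\|\le L$. If $c$ is close to $p$, it deletes at most about $2|B\cap S|$ vertices.

For $\varepsilon$ near $1/2$, a wrong guess $c$ may also leave a large set, made almost entirely of corrupted vertices. When two distant guesses both leave large sets, we delete equally many vertices from each. This nearly preserves the lead of the uncorrupted vertices.

**Algorithm 2** Randomized Recounting

> **Require:** recounts of $\mathcal A(G)$, budget $k$, and $\gamma>0$ with $\varepsilon\le\frac12-\gamma$
>
> 1. Set $\delta\leftarrow\gamma/100$, $h\leftarrow\lceil\gamma n/4\rceil$, $S\leftarrow V$, $I\leftarrow[0,1]$, $w\leftarrow1$.
> 2. While $L:=\delta hw/16$ is at least $4\lambda(\max I)/\delta$:
>    - For each $c$ in a dyadic grid that comes within $\delta L/(4n)$ of every point of $I$, set $U_c\leftarrow\operatorname{Filter}(S,c,L)$. Call $c$ *viable* if $|U_c|\ge2h$.
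>    - If viable $c,c'$ satisfy $|c-c'|\ge w/4$, delete from $S$ any $h$ vertices of $U_c$ and $h$ other vertices of $U_{c'}$.
>    - Otherwise pick a viable $c$ (return $0$ if there is none). Set $I\leftarrow[c-w/3,c+w/3]\cap[0,1]$ and $w\leftarrow2w/3$.
> 3. Let $c$ be the last value picked, or $1/2$ if none was. If $k\ge n/20$, return $c$.
> 4. Set $U\leftarrow\operatorname{Filter}(V,c,2(\lambda(\max I)+nw)/\delta)$. Recount to get the degrees $d^U_v$ in $U$. Let $T$ consist of the $k$ vertices with the highest of these degrees and the $k$ with the lowest.
> 5. Return $\big(\sum_{U\setminus T}d^U_v-\sum_Td^U_v\big)\big/\big(|U|(|U|-4k)\big)$, or $0$ if $|U|\le4k$.

**Theorem 6.1.** *Fix $\gamma>0$ and let $\varepsilon\le\frac12-\gamma$. Algorithm 2 uses $\operatorname{polylog}(n)$ recounts and $(n+e(V))\operatorname{polylog}(n)$ time. For every $p$ and every $\varepsilon$-omniscient adversary,*

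$$\mathbb E|\hat p-p|\le C_\gamma\sqrt{p+\frac{\log n}n}\ \Big(\frac1n+\varepsilon\sqrt{\frac{\log(e/\varepsilon)}n}\Big).$$

*Proof.* Implicit constants may depend on $\gamma$, and we may assume that $n$ is large. Each grid needs $O(1)$ points, each of $O(\log n)$ bits. The loop deletes vertices at most $2/\gamma$ times and shrinks $w$ at most $O(\log n)$ times. A recount takes $O(n+e(V))$ time, so Lemma D.1 gives the cost.

Outside an event of probability $O(n^{-2})$, we have $\|W\|\le\lambda(p)$, and every call to Filter satisfies Lemma D.1. We claim that the loop then maintains

$$p\in I,\qquad|F\cap S|-|B\cap S|\ge2\gamma n-\delta|V\setminus S|\ge\gamma n.$$

The grid point nearest $p$ satisfies $\|(A-cJ)_{F\cap S}\|\le\lambda(p)+\delta L/4\le\delta L/2$. Therefore

$$|U_c|\ge|S|-(2+30\delta)|B\cap S|-O(\log n)\ge\gamma n-15\delta n-O(\log n)\ge2h,$$

and this point is viable. If no two viable points are at least $w/4$ apart, all are within $w/3$ of $p$. The new interval then contains $p$.

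Otherwise, one of the two chosen points, say $c$, has $|c-p|\ge w/8$. Restricting to $U_c\cap F$ gives $|c-p|\,|U_c\cap F|\le L+\lambda(p)\le2L$, so $|U_c\cap F|\le\delta h$. At least $(1-\delta)h$ of the $2h$ deleted vertices are corrupted, and the lead falls by at most $2\delta h$. This proves the claim.

When the loop ends, $nw=O(\sqrt{np+nw+\log n})$, and hence $w=O(\sigma/\sqrt n)$. This settles the case $k\ge n/20$.

Let $k<n/20$ and $M=(A-pJ)_U$. Lemma D.1 gives $\|M\|=O(\sigma\sqrt n)$ and $|V\setminus U|\le3k+O(\log n)$. The denominator in step 5 is thus $\Omega(n^2)$. With $\xi=M\mathbf 1$, the error in the numerator is $\sum_U\xi_v-2\sum_T\xi_v$.

Put $F'=F\cap U$ and $B'=B\cap U$. Then

$$\sum_U\xi_v-2\sum_{B'}\xi_v=\mathbf 1_{F'}^\top W\mathbf 1_{F'}-\mathbf 1_{B'}^\top M\mathbf 1_{B'}.$$

The matching argument of Theorem 3.1 gives

$$\Big|\sum_T\xi_v-\sum_{B'}\xi_v\Big|\le2\sum_{T\cap F}|\xi_v|\le2\sum_{T\cap F}|(W\mathbf 1_{F'})_v|+4k\|M\|.$$

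So the error in the numerator is $O(\Gamma_j+k\sigma\sqrt n)$, where $j=4k+O(\log n)$ and $\Gamma_j$ is defined in Lemma A.1. That lemma completes the proof. □

## 7. Results

The table compares worst-case errors against the omniscient adversary, for fixed $\varepsilon$ as $n\to\infty$. All entries are proved bounds.

| Method | Input | Error | Runtime |
|---|---|---|---|
| Mean-Adjusted Median, either version [9] | degrees | at least $\rho(\varepsilon)$ | $O(n)$ |
| **Algorithm 1** | degrees | $\rho(\varepsilon)$, optimal | $O(n)$ |
| Prune-then-Mean [1], $\varepsilon<1/4$ | one recount | $\Theta(\varepsilon^2)$ | $O(n^2)$ |
| Color refinement, best estimator | refined degrees | $(\frac12+O(\sqrt\varepsilon))\varepsilon^2$ | not bounded here |
| Variance-based filter [9] | graph | at least $\frac{\varepsilon^2}{2(1-\varepsilon)^2}$ | $O(\varepsilon n^3)$ |
| Spectral [1], $\varepsilon<1/60$ | graph | $O(\varepsilon\sqrt{\log(1/\varepsilon)/n})$ | $\tilde O(\varepsilon n^3)$ |
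| Sum of squares [4], $\varepsilon\le\frac12-\gamma$ | graph | $O_\gamma(\varepsilon\sqrt{\log(1/\varepsilon)/n})$ | polynomial |
| **Algorithm 2**, $\varepsilon\le\frac12-\gamma$ | polylog recounts | $O_\gamma(\varepsilon\sqrt{\log(1/\varepsilon)/n})$ | $\tilde O_\gamma(n+e(V))$ |

At $\varepsilon=0.1$, the value used in most experiments of [9], the best worst-case error obtainable from degrees tends to exactly $1/42$.

## 8. Conclusion

For $\varepsilon<1/6$, adjusting by the mean reduces the error from order $\varepsilon$ to order $\varepsilon^2$ under arbitrary rewiring, and Algorithm 1 does so optimally. For $\varepsilon\ge1/6$, no degree estimator asymptotically improves on a rescaled median in the worst case. Consistency requires more information, and polylogarithmically many randomized recounts supply it.

We have not determined the smallest number of recounts that permits consistency. The exact limit of $R_{\rm cr}$ at each fixed $\varepsilon$ is also open.

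## A. Proofs for the Mean-Adjusted Huber Estimator

**Lemma A.1.** *For a suitable $C_0\ge1$, we have $\|W\|\le\lambda(p)$ with probability at least $1-n^{-2}$, and $\mathbb E\|W\|\le C\sigma\sqrt n$. For $1\le j\le n$, let*

$$\Gamma_j=|\mathbf 1^\top W\mathbf 1|+j\|W\|+\max_{|T|\le j}\sum_{v\in T}|(W\mathbf 1)_v|.$$

*Then $\mathbb E\Gamma_j\le C\sigma\big(n+j\sqrt{n\log(en/j)}\big)$. Whenever $|V\setminus S|\le j$ and $|T|\le j$,*

$$|\mathbf 1_S^\top W\mathbf 1_S|\le2\Gamma_j,\qquad\sum_{v\in T}|(W\mathbf 1_S)_v|\le\Gamma_j.$$

*Proof.* By [1, Lemma 4.4], $\|W+p\,\mathrm{Id}\|\le C\sqrt{np(1-p)+\log n}$ with probability at least $1-n^{-2}$. Together with $\|W\|\le n$, this gives the first two claims. Computing the mean and variance gives $\mathbb E|\mathbf 1^\top W\mathbf 1|\le C\sigma n$.

The maximum in $\Gamma_j$ is the maximum of $z^\top W\mathbf 1$ over $z\in\{0,\pm1\}^n$ with at most $j$ nonzero entries. There are at most $e^K$ such vectors, where $K=j\log(2en/j)$. Up to a diagonal term of size at most $j$, each $z^\top W\mathbf 1$ equals $\sum_{u<v}(z_u+z_v)W_{uv}$. These summands are independent, centered, and bounded by $2$, with total variance at most $2njp$.

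Bernstein's inequality bounds the expected maximum by $C(\sqrt{njpK}+K)\le Cj\sigma\sqrt{n\log(en/j)}$. The last two claims follow by expanding $\mathbf 1_S=\mathbf 1-\mathbf 1_{V\setminus S}$. □

## B. Proofs for the Lower Bounds

**Lemma B.1.** *Let $D,D'$ be the degree vectors of graphs with independent edges and edge probabilities $P,P'$. Suppose $\mathbb ED=\mathbb ED'$, and put $a_v=\sum_{u\ne v}|P_{uv}-P'_{uv}|$. For an independent standard Gaussian vector $g$ and any $\tau>0$,*

$$d_{\rm TV}(D+\tau g,\ D'+\tau g)\le C\big(\|a\|_2/\tau^2+\|a\|_1/\tau^3\big).$$

*Proof.* Fix a measurable $\phi:\mathbb R^n\to[0,1]$ and put $f(x)=\mathbb E\phi(x+\tau g)$. Differentiating the Gaussian density gives $|\partial_y^3f|\le C\|y\|_2^3/\tau^3$. It also gives, for every symmetric matrix $N$,

$$|\langle N,\nabla^2f(x)\rangle|=\tau^{-2}\big|\mathbb E\,\phi(x+\tau g)(g^\top Ng-\operatorname{tr}N)\big|\le\sqrt2\,\|N\|_{\rm Frob}/\tau^2.\tag{5}$$

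Let $\Delta=P'-P$ and $P^t=P+t\Delta$. Write $D^t=\sum_eI_ey_e$, where the $I_e$ are independent Bernoulli$(P^t_e)$ variables and $y_e$ indicates the two ends of $e$. Then

$$\frac d{dt}\mathbb Ef(D^t)=\sum_e\Delta_e\,\mathbb E\big[f(D^t+(1-I_e)y_e)-f(D^t-I_ey_e)\big].$$

By Taylor's theorem, the bracket equals

$$\partial_{y_e}f(D^t)+(\tfrac12-I_e)\,\partial^2_{y_e}f(D^t)+O(\tau^{-3}).$$

The first-order terms cancel, because $\sum_e\Delta_ey_e=\mathbb ED'-\mathbb ED=0$.

The quantity $\partial^2_{y_e}f(D^t)$ is within $O(\tau^{-3})$ of $\partial^2_{y_e}f(D^t-I_ey_e)$, which is independent of $I_e$. So, inside the expectation, we may replace the factor $\frac12-I_e$ by $\frac12-P^t_e$ at a cost of $O(\tau^{-3})$. The derivative is therefore

$$\mathbb E\langle N,\nabla^2f(D^t)\rangle+O(\|a\|_1/\tau^3),\qquad N=\sum_e\Delta_e(\tfrac12-P^t_e)\,y_ey_e^\top.$$

Row $v$ of $N$ has $\ell_1$ norm at most $a_v$, so $\|N\|_{\rm Frob}\le\|a\|_2$. Apply (5) and integrate over $t\in[0,1]$. □

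**Lemma B.2.** *Let $\eta k\ge10$. Give the pairs meeting $B$ weights $w_e\in[\eta,1-\eta]$, with a common value $s$ inside $B$. Put $t_v=\sum_{e\ni v}w_e$. Suppose that $t+\delta$ is an integer vector with even sum, and that*

$$\max_F|\delta_v|\le\frac{\eta k}{10},\qquad\max_B|\delta_v|\le\frac{\eta m}{10},\qquad\Big|\sum_B\delta_v-\sum_F\delta_v\Big|\le\frac{\eta k^2}{10}.$$

*Then $t+\delta$ is the degree vector of a simple graph all of whose edges meet $B$.*

*Proof.* The number

$$\sum_B(t_v+\delta_v)-\sum_F(t_v+\delta_v)=sk(k-1)+\sum_B\delta_v-\sum_F\delta_v$$

is an even integer in $[0,k(k-1)]$. Among graphs on $B$ with this degree sum, choose $K$ to minimize the sum of squared degrees. Its degrees differ by at most one, since otherwise moving an edge end would lower that sum. So $\deg_K(v)=s(k-1)+\gamma_v$ with $|\gamma_v|\le\eta k/10+1\le\eta k/5$.

Put $\delta'_v=\delta_v-\gamma_v$ on $B$. Then $\sum_B\delta'_v=\sum_F\delta_u=:\Sigma$. Consider the $F\times B$ matrix with entries

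$$w_{uv}+\frac{\delta_u}k+\frac{\delta'_v}m-\frac\Sigma{km}.$$

The three corrections total at most $\eta/2$ in absolute value, so the entries lie in $[0,1]$. The row sums are the integers $t_u+\delta_u$, and the column sums are the integers $t_v+\delta_v-\deg_K(v)$. By integrality of network flows, some $0/1$ matrix has the same sums. Add this bipartite graph to $K$. □

**Lemma B.3.** *Let $\sqrt{n/\log n}\le k\le\sqrt{n\log n}$ and $\Delta=\frac\varepsilon{60}\sqrt{\log n/n}$. An omniscient adversary can corrupt $G(n,\frac12)$ so that its degree vector is within $o(1)$ in total variation of that of $G(n,\frac12+\Delta)$.*

*Proof.* Couple the two graphs so that $G\subseteq G'$, and in this proof write $d,d'$ for their degrees. Fix $B$. Put $a=\frac1{10}\sqrt{n\log n}$, so that $n^2\Delta=ka/6$. Cover $[n/2-a,n/2+a]$ by $n^{1/10+o(1)}$ consecutive disjoint intervals of length $\ell=\lceil n^{2/5}\rceil$. The following hold with high probability.

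1. We have $0\le d'_v-d_v=O(\log n)$ for all $v$, and $K:=\sum_v(d'_v-d_v)=(1+o(1))ka/6$. Both follow from Chernoff bounds.

2. At least $k/3$ vertices of $B$ have $d_v\in[n/2-a,n/2]$. Indeed, the degrees from $B$ into $F$ are independent binomials, and all degrees inside $B$ are $k/2+o(\sqrt n)$.

3. Each interval contains $d_u$ for at least $k$ vertices $u\in F$. By Stirling's formula, the expected number of degrees in an interval is at least $\ell\sqrt n\,n^{-1/50-o(1)}=n^{0.88-o(1)}$. Resampling one edge changes this number by at most $2$, and only with probability $O(n^{-1/2})$. Its variance is thus $O(n^{3/2})$ by the Efron–Stein inequality. Chebyshev's inequality and a union bound give the claim.

For each vertex $v$ in item 2, form a cycle $v\to u_1\to\dots\to u_j\to v$ with all $u_i\in F$. Choose $d_{u_1}$ in the top interval, and go down one interval at each step until reaching the interval of $d_v$. By item 3, these cycles can be made disjoint.

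Let $\pi$ be the product of some of the cycles, and put $d^*_x=d'_{\pi(x)}$. Then $|d^*_x-d_x|=O(\ell)=o(k)$ on $F$, and $|d^*_x-d_x|\le3a=o(m)$ on $B$.

With no cycles, $\sum_B(d^*_v-d_v)=O(k\log n)<K/2$. Each cycle increases this sum by between $a/2$ and $3a$, and all of them together bring it above $K/2$. We can therefore choose $\pi$ so that the sum is within $3a$ of $K/2$. Since the sum over $V$ is $K$,

$$\Big|\sum_B(d^*_v-d_v)-\sum_F(d^*_v-d_v)\Big|\le6a=o(k^2).$$

Apply Lemma B.2 with $\eta=\frac12$, all weights $\frac12$, and target $d^*-\deg G[F]$. Here $\delta=(d^*-d)+(\deg H-\mathbb E\deg H)$, where $H$ consists of the edges of $G$ meeting $B$. By Hoeffding's inequality and (1), the second term contributes $o(k)$, $o(m)$, and $o(k^2)$ to the three conditions. So, with high probability, the adversary can produce $d^*$, which is a permutation of $d'$.

Finally, relabel the whole construction uniformly at random. The uncorrupted graph is still distributed as $G(n,\frac12)$. A uniformly permuted $d'$ has the law of the degree vector of $G'$. □

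## C. Proofs for Color Refinement and the Variance Algorithm

**Lemma C.1.** *Let $\varepsilon\le1/16$. If two equivalent graphs are $p_0$-plausible and $p_1$-plausible respectively, then*

$$|p_1-p_0|\le\frac{\varepsilon^2(1+16\sqrt\varepsilon)}{(1-2\sqrt\varepsilon)^2}+O(n^{-1/2}).$$

*Proof.* By [10], equivalent graphs have, after relabeling, a common equitable partition. This means that the number of neighbors a vertex has in a class depends only on the two classes involved, and is the same in both graphs.

Let $A_0,A_1$ be the adjacency matrices, and let $B_0,B_1$ be the complements of the sets witnessing plausibility. Put $\theta=\sqrt\varepsilon$. Let $U$ be the union of the classes in which both $B_0$ and $B_1$ have density at most $\theta$. Then $|U|\ge(1-2\theta)n$. All vectors below are indexed by $U$.

Fix $i\in\{0,1\}$, and put $M=(A_i-p_iJ)_U$ and $\chi=\mathbf 1_{B_i\cap U}$. The matrix $M$ commutes with the projection $\Pi$ that averages over classes. The vector $f=\Pi\chi$ has entries at most $\theta$ and sum at most $k$.

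For a vector $x\ge0$ that is constant on classes, define $\tilde x=x(1-\chi)/(1-f)$ entrywise. It vanishes on $B_i$ and satisfies $\Pi\tilde x=x$ and $\|\tilde x-x\|_1=2\langle x,f\rangle$. Hence

$$\chi^\top M\mathbf 1=f^\top M\mathbf 1=\tilde f^\top M\tilde{\mathbf 1}-(\tilde f-f)^\top M(\tilde{\mathbf 1}-\mathbf 1).$$

The first term on the right is $O(n^{3/2})$ by plausibility. The second has absolute value at most $2\theta k\cdot2k$. Plausibility also gives $(\mathbf 1-\chi)^\top M(\mathbf 1-\chi)=O(n^{3/2})$. Expanding this product,

$$|\mathbf 1^\top M\mathbf 1+\chi^\top M\chi|\le8\theta k^2+O(n^{3/2}).$$

Now $-p_ik^2\le\chi^\top M\chi\le(1-p_i)k^2$, and the two graphs have equally many edges in $U$. Assuming $p_1\ge p_0$ and subtracting the two estimates, we get

$$(p_1-p_0)|U|^2\le(p_0+1-p_1+16\theta)k^2+O(n^{3/2})\le(1+16\theta)k^2+O(n^{3/2}).\qquad□$$

**Lemma C.2.** *In the setting of Theorem 5.2, suppose that $\|E\|\le C\sqrt n$ and $n$ is large. Let $|S|\ge m$ and $|y(S)|\le3\theta n$.*

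*(a) We have $\mathcal D(S)=\kappa^2y^2\nu+O(n^{3/2})$, where $0.88\le\nu/(\varepsilon(1-\varepsilon))\le1.12$.*

*(b) If $|y(S)|\ge\theta n$, then some deletion strictly decreases $\mathcal D$.*

*Proof.* Implicit constants may depend on $\varepsilon$ and $\theta$. Put $N=|S|$. The corrupted fraction of $S$ is $b=\varepsilon+y/N$, which is within $0.06\varepsilon$ of $\varepsilon$. So $\nu=b(1-b)$ lies in the stated range.

Let $\bar u$ be the restriction of $u$ to $S$, and let $z$ be the degree vector of the subgraph on $S$, both centered to have sum zero. Then $\|\bar u\|_2^2=N\nu$ and $\|z-\kappa y\bar u\|_2=O(n)$. Writing $Q(S)=\|z\|_2^2$, we obtain

$$s^2(S)=\frac{Q(S)}{N-1}=\kappa^2y^2\nu+O(n^{3/2}).\tag{6}$$

Since $Np_S(1-p_S)=O(n)$, this proves (a).

For (b), recall that a sum of squared deviations is smallest about the mean. So for $v\in S$,

$$Q(S\setminus v)\le\sum_{w\in S}\big(z_w-A_{vw}+\tfrac12\big)^2=Q(S)-2(A_Sz)_v+N/4.$$

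Let $T=B\cap S$ if $y>0$, and $T=F\cap S$ otherwise. Then $|T|=\Omega(n)$ and $u_vy\ge\varepsilon|y|$ on $T$. The average of $(E_Sz)_v$ over $T$ has absolute value at most $\|E\|\|z\|_2/\sqrt{|T|}=O(n^{3/2})$. Hence some $v\in T$ has

$$(A_Sz)_v\ge\kappa^2\varepsilon|y|N\nu-O(n^{3/2}).$$

Using (6) and $|y|\le\varepsilon N$,

$$s^2(S)-s^2(S\setminus v)=\frac{Q(S)-Q(S\setminus v)-s^2(S)}{N-2}\ge\frac{\kappa^2\varepsilon|y|N\nu-O(n^{3/2})}{N-2}=\Omega(n).$$

The term $Np_S(1-p_S)$ changes by only $O(1)$. It is smaller than $s^2=\Omega(n^2)$ both before and after the deletion. Thus $\mathcal D$ decreases. □

## D. Proofs for Randomized Recounting

**Lemma D.1.** *Fix $0<\delta\le1/60$. Let $S\subseteq V$ and $L\ge1$, and let $c\in[0,1]$ have $O(\log n)$ bits. There is a procedure $\operatorname{Filter}(S,c,L)$ that uses $\operatorname{polylog}(n)$ recounts and $n\operatorname{polylog}(n)$ further time. For large $n$, with probability at least $1-n^{-3}$, it returns $U\subseteq S$ such that:*

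*(a) $\|(A-cJ)_U\|\le L$;*

*(b) if $\|(A-cJ)_{F\cap S}\|\le\delta L/2$, then $|S\setminus U|\le(2+30\delta)|B\cap S|+O_\delta(\log n)$.*

*Proof.* Put $\ell=\lceil\delta^{-1}\log(n/\delta)\rceil$ and start with $U=S$. In each round, let

$$M=(A-cJ)_U,\qquad s_v=(M^{2\ell})_{vv},\qquad\Phi=\sum_{v\in U}s_v=\operatorname{tr}M^{2\ell}.$$

Compute a score $\hat s_v$ by averaging $(M^\ell g)_v^2$ over $O(\delta^{-2}\log n)$ fresh random sign vectors $g$. By the Johnson–Lindenstrauss lemma for signs [2], all scores satisfy $|\hat s_v-s_v|\le\delta s_v$ with probability at least $1-n^{-5}$. We analyze the run up to the first failure of this event. After scaling, the products involve integers of $O(\log^2n)$ bits, so a round uses $\operatorname{polylog}(n)$ recounts.

If $\sum\hat s_v\le L^{2\ell}/2$, return $U$. Then $\Phi\le L^{2\ell}$, which gives (a). Otherwise, delete vertices one at a time, each drawn from the remaining ones with probability proportional to its score. End the round once a $\delta$ fraction of the total score has been deleted.

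*Number of rounds.* Let $U'$ be the surviving set. For a unit vector $x$, Jensen's inequality gives $(x^\top Mx)^{2\ell}\le x^\top M^{2\ell}x$. Summing over an eigenbasis of $M_{U'}$ yields

$$\operatorname{tr}(M_{U'})^{2\ell}\le\sum_{v\in U'}s_v\le(1-\delta/2)\Phi.$$

Initially $\Phi\le n^{2\ell+1}$, and the procedure stops once $\Phi\le1/4$. So $O_\delta(\log^2n)$ rounds suffice, and we cap the procedure at this number.

*Number of deletions.* Assume the hypothesis of (b). In a round that does not stop, $\Phi\ge L^{2\ell}/4$, so $\Lambda:=\|M\|\ge L(4n)^{-1/(2\ell)}\ge L/2$. Let $x$ be a unit eigenvector whose eigenvalue has absolute value at least $(1-\delta)\Lambda$. The rows of its eigenvalue equation indexed by $F$ give

$$(1-\delta)\Lambda\|x_F\|_2\le\delta\Lambda\|x_F\|_2+\Lambda\|x_B\|_2.$$

Hence $\|x_B\|_2^2\ge\frac12-2\delta$. All other eigenvalues contribute at most $n(1-\delta)^{2\ell}\Lambda^{2\ell}\le\delta\Phi$ to the trace.

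So $B$ carries at least a $\frac12-3\delta$ fraction of $\sum s_v$, and at least a $\frac12-4\delta$ fraction of $\sum\hat s_v$. Before each deletion, less than a $\delta$ fraction of the round's score has been removed. Each deleted vertex is therefore corrupted with conditional probability at least $\frac12-5\delta$.

Let $N=\big\lceil|B\cap S|/(\frac12-6\delta)+2\delta^{-2}\log n\big\rceil$. If $N$ deletions occur, at most $(\frac12-6\delta)N$ of them are corrupted. By comparison with a binomial variable and Hoeffding's inequality, this has probability at most $e^{-2\delta^2N}\le n^{-4}$. Since $1/(\frac12-6\delta)\le2+30\delta$, part (b) follows. □
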